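\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Order, Chaos and Mode Collapse:\\ an NTK View on the Global Convergence of Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep ReLU generators in the infinite-width limit, where training is governed by the Neural Tangent Kernel (NTK). The generator follows the gradient flow of the entropic optimal transport loss from its usual random initialization, with no weight decay and no added noise. This loss is not convex, and it has collapsed critical points. We prove that, if the entropic regularization is lowered slowly, the generated distribution converges almost surely to the target. This holds at every depth, for fully-connected and deconvolutional generators, for every finite training set, and for every compactly supported target whose dimension is smaller than that of the latent sphere.

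We then determine how the two large-depth regimes affect mode collapse. In the \emph{ordered} regime, with characteristic value $r<1$, collapse occurs but is metastable: at depth $L$ it lasts for a time of exact order $Lr^{-L/2}$. In the \emph{chaotic} regime, which is reached by normalizing the nonlinearity, no condition on the dimension of the target is needed: at logarithmic depth, the error comes down to the worst-case error of an exact minimizer of the loss.
\end{abstract}

\section{Introduction}

In supervised learning, the NTK \cite{JGH} explains why wide networks reach zero training loss: the network function follows a kernel gradient flow, and the loss is convex in that function. This explanation fails for the generator of a Generative Adversarial Network (GAN) \cite{GAN}. The loss depends on the generator only through the law of its output, so it remains non-convex at infinite width. The most visible failure is mode collapse, where all inputs produce nearly the same image.

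Jacot, Gabriel, Ged and Hongler \cite{JGGH} related this failure to the order/chaos transition of deep networks \cite{Poole,Daniely}. They proved that the normalized NTK tends to a constant in the ordered regime and to a Kronecker delta in the chaotic one. They also observed that ordered generators collapse in experiments, while generators with a normalized nonlinearity do not. A similar link was found numerically in a simplified model \cite{Durr}. The theorems of \cite{JGGH} describe the kernel but not the training. They leave open whether order causes collapse, whether that collapse is permanent, and whether a generator in either regime learns its target.

Existing guarantees do not settle these questions. For regularized optimal transport losses \cite{Genevay}, training is known to approach stationary points \cite{Sanjabi}. Global results cover one-layer generators \cite{Lei}, two-layer generators facing a linear discriminator \cite{Balaji}, and the landscape of two-layer WGANs \cite{No}. Other results assume a non-degeneracy or coverage condition along the trajectory \cite{Mroueh,Shen}, or move the samples directly without a generator \cite{Chizat}. Avoidance of saddle points is suggested as a possible route to global convergence in \cite[Section 7.2]{Yang}. We know of no earlier proof that the plain gradient flow of a deep generator in the NTK regime, with a continuous latent variable, converges to its target.

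\subsection{Our Contributions}

We consider infinitely wide generators trained against an exact entropic transport critic. We first bound the final error in terms of the spectrum of the NTK. The bound holds for almost every initialization and assumes nothing about the trajectory (Theorem \ref{thm:main}).

We deduce global convergence. When the regularization decreases slowly to zero, the generated distribution tends to the target in Wasserstein distance, in both regimes and on the edge between them (Theorem \ref{thm:global}).

Finally, we let the depth grow (Theorem \ref{thm:depth}). In the ordered regime we compute the lifetime of the collapse, which is exponential in the depth. In the chaotic regime we obtain the optimal worst-case error for targets of any dimension, even with a three-dimensional input.

\section{Generators}

The input $z$ has the uniform law $\mu$ on $\Sph=\{z\in\R^{n_0}:|z|^2=n_0\}$. We assume $n_0\ge3$, and write $d=n_0-1$ and $\rho=z\cdot z'/n_0$. The norm of $L^2(\mu;\R^D)$ is denoted by $\|\cdot\|$.

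We use the graph-based networks of \cite{JGGH}, with depth $L\ge2$. Layer $\ell$ has $n_\ell$ channels and a finite set $I_\ell$ of positions. The set $I_0$ is a single point, which carries $\alpha^{(0)}=z$. Each $p\in I_{\ell+1}$ has a nonempty set of parents $P(p)\subset I_\ell$, and
\[
\tilde\alpha^{(\ell+1,p)}=\beta b^{(\ell)}+\frac{\sqrt{1-\beta^2}}{\sqrt{|P(p)|n_\ell}}\sum_{q\in P(p)}W^{(\ell,q\to p)}\alpha^{(\ell,q)},\qquad \alpha^{(\ell+1,p)}=\sigma\big(\tilde\alpha^{(\ell+1,p)}\big).
\]
Here $0<\beta<1$, and the parameters start as independent standard Gaussians. Two distinct connections may share their weights, provided that they have different origins and different ends. The generator is $G=\tilde\alpha^{(L)}:\Sph\to\R^D$, with $D=n_L|I_L|$. This covers fully-connected networks. It also covers a dense layer followed by transposed convolutions, as in \cite{DCGAN}.

The nonlinearity is of \emph{ReLU type} and standardized:
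\[
\sigma(x)=a_0+a_1x+a_2|x|,\qquad a_2\ne0,\qquad \E_{x\sim\mathcal N(0,1)}[\sigma(x)^2]=1 .
\]
Its \emph{characteristic value} is $r=(1-\beta^2)(a_1^2+a_2^2)$. The network is ordered if $r<1$ and chaotic if $r>1$.

\subsection{Neural Tangent Kernel}

Let $\phi(x)=\beta^2+(1-\beta^2)\E[\sigma(X)\sigma(X')]$, where $X,X'$ are standard Gaussians with correlation $x$. Define functions of $\rho$ by $\Sigma^{(1)}=\Theta^{(1)}=\beta^2+(1-\beta^2)\rho$ and
\begin{equation}\label{eq:rec}
\Sigma^{(\ell+1)}=\phi(\Sigma^{(\ell)}),\qquad \Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+\phi'(\Sigma^{(\ell)})\,\Theta^{(\ell)} .
\end{equation}
At infinite width, the initial generator $G_0$ is a centered Gaussian process. Its covariance and its NTK are
\begin{equation}\label{eq:kernels}
\Sigma(z,z')=\Sigma^{(L)}(\rho)\,\Id_D+C_\Sigma,\qquad \Theta(z,z')=\Theta^{(L)}(\rho)\,\Id_D+C_\Theta ,
\end{equation}
where $C_\Sigma$ and $C_\Theta$ are constant matrices with zero diagonal (Lemma \ref{lem:structure}). The matrix $C_\Theta$ holds the correlations between pixels, to which \cite{JGGH} traces checkerboard patterns.

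A kernel $f(\rho)$ acts on the spherical harmonics of degree $k$ by a scalar $\lambda_k(f)$. These harmonics span a space of dimension $m_k\asymp k^{d-1}$. We write $\lambda_k=\lambda_k(\Theta^{(L)})$ and
\[
\tau(\lambda)=\sum_{k\ge1}m_k\min(\lambda_k,\lambda),\qquad \tau_\infty=\sum_{k\ge1}m_k\lambda_k=\Theta^{(L)}(1)-\lambda_0,\qquad \lambda_*=\max_{k\ge1}\lambda_k .
\]

\subsection{Training in the Infinite-Width Limit}

The target $\nu$ is a probability measure on $\R^D$, supported in the ball of radius $R>0$ around its mean. For $\eps>0$, the loss is
\[
F_\eps(G)=\min_\pi\Big\{\frac12\int|G(z)-y|^2\,d\pi(z,y)+\eps\,\KL(\pi\,|\,\mu\otimes\nu)\Big\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. This is the entropic transport cost between $G_\#\mu$ and $\nu$. By duality, it is the objective of a regularized Wasserstein GAN whose critic is trained to optimality \cite{Sanjabi}. Training is the kernel gradient flow
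\begin{equation}\label{eq:flow}
\partial_tG_t(z)=-\int\Theta(z,z')\,\nabla F_{\eps_t}(G_t)(z')\,d\mu(z'),
\end{equation}
where $\nabla$ is the gradient in $L^2(\mu;\R^D)$. All our statements concern this limiting equation.

We call $(\eps_t)$ a \emph{slow schedule} if it is positive, $C^1$, nonincreasing, and satisfies $\eps_t\ge c(\log t)^{-1/(30n_0)}$ for some $c>0$ and all $t\ge2$. Constant schedules are slow.

We write $\nu_t=(G_t)_\#\mu$ for the generated distribution and $g_t=G_t-\int G_t\,d\mu$ for the centered generator. The \emph{spread} $\|g_t\|$ is the standard deviation of the generated samples. It vanishes exactly when the generator has collapsed to one image.

\begin{rem}
A constant generator stays constant under \eqref{eq:flow}. Any convergence theorem must therefore use the randomness of $G_0$.
\end{rem}

\section{Large Time Limit}

Let $\mathcal N(\delta)$ be the least number of sets of diameter at most $\delta$ that cover $\supp\nu$. Set
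\[
N_\eps=\min\Big\{\mathcal N\Big(\frac{\eps}{4R}\Big),\ \Big(1+\frac{6R}{\sqrt\eps}\Big)^D\Big\},\qquad
B(\eps)=\inf_{\lambda>0}\frac{\eps D\,\tau_\infty+30R^2N_\eps\,\lambda}{\tau(\lambda)} .
\]
For a training set of $n$ points, $N_\eps\le n$.

\begin{thm}\label{thm:main}
Suppose that $\eps_t=\eps$ is constant. Almost surely,
\[
\liminf_{t\to\infty}W_2^2(\nu_t,\nu)\le B(\eps),\qquad \limsup_{t\to\infty}W_2^2(\nu_t,\nu)\le B(\eps)+2\eps\log(3N_\eps).
\]
Moreover $B(\eps)\le C(\eps^dN_\eps)^{1/(d+1)}$ for $\eps\le1$, where $C$ depends only on the architecture and on $R$.
\end{thm}

Lowering the regularization during training removes the remaining error.

\begin{thm}\label{thm:global}
Suppose that $\eps^dN_\eps\to0$ as $\eps\to0$. This holds if $\nu$ has finite support, if $\supp\nu$ has upper box dimension less than $d$, or if $D<2d$. Then, for every depth $L\ge2$, every value of $r$ and every slow schedule with $\eps_t\to0$,
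\[
\lim_{t\to\infty}W_2(\nu_t,\nu)=0\qquad\text{almost surely.}
\]
\end{thm}

In particular, every point of a training set is recovered with its correct weight. One schedule works for all targets and all architectures with a given $n_0$.

\subsection{Why collapse cannot last}

The usual argument for avoiding saddle points \cite{Lee} excludes convergence to a strict saddle. It does not apply here, because $G_t$ need not converge. For instance, no continuous generator produces exactly a finite training set with two or more points. We use three other facts instead.

First, the $L^2$ gradient tends to zero on average. The decrease of the loss only controls this gradient after smoothing by the NTK, so it could a priori survive at high frequencies. But the generator cannot create high frequencies fast enough, because the spectrum of a ReLU-type NTK decays polynomially.

Second, the flow cannot expand volume exponentially, except on a negligible set of initializations. This is familiar for flows on compact manifolds \cite{Ruelle}. Here the dimension is infinite and the trajectory need not be bounded in the RKHS of the NTK. We show that the possible displacements up to time $T$ have Gaussian complexity $o(T)$, which is enough.

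Third, the flow does expand volume at every generator with a small gradient and a large transport cost. Such a generator matches single inputs to distant targets, and separating its outputs lowers the loss. The same instability drives cluster splitting in deterministic annealing \cite{Rose}. The critic can counter it in essentially $N_\eps$ directions only, whereas the NTK acts in infinitely many.

\section{Large Depth Limit}

We now fix $\sigma$, $\beta$, $n_0$, $\nu$ and a constant $\eps$, and let $L$ grow. Let $S$ be the covariance matrix of $\nu$, and $s_{\max}$ its largest eigenvalue.

\subsection{Order and Chaos}

\begin{thm}\label{thm:depth}
\textbf{Order:} Suppose that $r<1$ and $\eps<s_{\max}$, and set $\omega_L=(s_{\max}/\eps-1)\lambda_*$. Then $\omega_L\asymp r^{L/2}$. For every $\alpha>0$ there exist $\delta,C>0$ such that, for all large $L$ and with probability at least $1-\alpha$,
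\[
C^{-1}r^{L/2}e^{\omega_Lt}\le\|g_t\|\le Cr^{L/2}e^{\omega_Lt}
\]
until the first time $T_L$ at which $\|g_t\|=\delta$. On this event,
\[
T_L=\frac{L\log(1/r)+O(1)}{2\omega_L}\asymp Lr^{-L/2}.
\]
\textbf{Chaos:} Suppose that $r>1$. There exist $c,C,L_0>0$, depending only on $\sigma,\beta,n_0$, such that for $L\ge L_0$ and every target, $\E\|g_0\|^2\ge cD$ and, almost surely,
\[
\liminf_{t\to\infty}W_2^2(\nu_t,\nu)\le B(\eps)\le\eps D+CR^2N_\eps\,Lr^{-L}.
\]
\end{thm}

The first part confirms, for this loss, the link between order and collapse proposed in \cite{JGGH}. The mean image evolves linearly with the matrix $\lambda_0\Id_D+C_\Theta$ (see \eqref{eq:split}), whose average eigenvalue tends to $1/(1-r)$. It thus moves on a time scale of order one, while the samples remain nearly identical for an exponentially long time. The collapse then ends, and Theorem \ref{thm:main} bounds the final error.

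The second part shows what a kernel close to a Kronecker delta provides. Its trace is spread over many more directions than the critic can counter. A depth of order $\log(R^2N_\eps/\eps)$ makes the last term smaller than $\eps$, whatever the dimension of the target. For $n$ training points, this depth is logarithmic in $n$.

\begin{rem}
The term $\eps D$ cannot be improved, even for an exact minimizer of the loss. Take $\nu$ uniform on $\{\pm\sqrt\eps\}^D$. Dropping the constraint on the second marginal of $\pi$ gives
\[
F_\eps(G)-F_\eps(0)\ge\sum_{i=1}^D\int\Big(\tfrac12G_i^2-\eps\log\cosh\frac{G_i}{\sqrt\eps}\Big)d\mu,
\]
which is positive unless $G=0$. The unique minimizer therefore has $W_2^2=\eps D$.
\end{rem}

\subsection{Effect of normalization}

The standardized ReLU has $r=1-\beta^2<1$, so the first part of Theorem \ref{thm:depth} applies to it. Centering the ReLU before standardizing gives $r=(1-\beta^2)\pi/(\pi-1)$, which exceeds $1$ when $\beta^2<1/\pi$. For wide fully-connected networks, this change is equivalent to Layer Normalization after the nonlinearity \cite{JGGH}. Normalization therefore removes both the initial collapse and the restriction on the dimension of the target.

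\section{Conclusion}

Against an exact entropic critic, an infinitely wide ReLU generator learns its training distribution by plain gradient flow. Order produces a mode collapse that is exponentially long but finite. Chaos gives the optimal worst-case error for arbitrary targets.

Our results do not cover finite width, Batch Normalization, or a critic trained at finite speed. The rate that we obtain (Proposition \ref{prop:core}) is a negative power of $\log t$, and we do not prove that chaotic generators train quickly. We also do not know whether the dimension condition in Theorem \ref{thm:global} is necessary.

\section*{Broader Impact}

These results concern an idealized training dynamics, and we foresee no immediate societal consequence.

\appendix

\section{Kernels of the Generator}

For a nonlinearity of ReLU type, the standard formulas for dual activations \cite{Daniely} give
\begin{equation}\label{eq:phi}
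\phi(1)=1,\qquad \phi(0)\ge\beta^2,\qquad \phi'(x)=(1-\beta^2)\Big(a_1^2+\frac{2a_2^2}{\pi}\arcsin x\Big).
\end{equation}
Thus $\phi$ is a power series with nonnegative coefficients, infinitely many of which are positive. It maps $(-1,1)$ into itself. Since $|\phi'|\le r$,
\begin{equation}\label{eq:incr}
1-\Sigma^{(\ell)}(\rho)\le r^{\ell-1}(1-\rho).
\end{equation}

\begin{lem}\label{lem:eig}
For fixed $L\ge2$ and all $k\ge1$, we have $\lambda_k(\Theta^{(L)})\asymp k^{-d-1}$ and $\lambda_k(\Sigma^{(L)})\asymp k^{-d-3}$.
\end{lem}

\begin{proof}
All Taylor coefficients of $\Sigma^{(2)}=\phi(\beta^2+(1-\beta^2)\rho)$ are positive. By \eqref{eq:rec}, the same holds for $\Sigma^{(L)}$ and $\Theta^{(L)}$. Since $\lambda_k(\rho^m)\ge0$ and $\lambda_k(\rho^k)>0$, all eigenvalues are positive.

We read their decay from the singularity at $\rho=1$, following \cite{BB}. By \eqref{eq:phi}, for some $\gamma>0$,
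\[
\phi'(1-y)=r-\gamma\sqrt y+O(y^{3/2}),\qquad 1-\phi(1-y)=ry-\tfrac23\gamma y^{3/2}+O(y^{5/2}),
\]
and both functions are analytic in $\sqrt y$ near $0$. For $\rho\in[-1,1)$, each $\Sigma^{(\ell)}(\rho)$ lies in $(-1,1)$. By induction, $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}$ are analytic functions of $\zeta=\sqrt{1-\rho}\in[0,\sqrt2]$, with
\[
\Sigma^{(\ell)}=1-A_\ell\zeta^2+B_\ell\zeta^3+O(\zeta^4),\qquad \Theta^{(\ell)}=\Theta^{(\ell)}(1)-C_\ell\zeta+O(\zeta^2).
\]
Here $A_\ell=(1-\beta^2)r^{\ell-1}$, $B_1=C_1=0$, and
\[
B_{\ell+1}=rB_\ell+\tfrac23\gamma A_\ell^{3/2},\qquad C_{\ell+1}=rC_\ell+\gamma A_\ell^{1/2}\Theta^{(\ell)}(1).
\]
In particular $B_L,C_L>0$. For a positive half-integer $a$, the Funk--Hecke formula gives
\[
\lambda_k\big((1-\rho)^a\big)=\frac{c_{d,a}}{\Gamma(-a)}\,\frac{\Gamma(k-a)}{\Gamma(k+d+a)}\sim\frac{c_{d,a}}{\Gamma(-a)}\,k^{-d-2a},\qquad c_{d,a}>0 .
\]
Given $m$, subtracting finitely many odd powers of $\zeta$ from either kernel leaves a $C^{2m}$ function of $\rho$. Its eigenvalues are $O(k^{-2m})$, as one sees by integrating the spherical Laplacian by parts $m$ times. The leading terms therefore come from $-C_L\zeta$ and $B_L\zeta^3$, which gives the claim.
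\end{proof}

\begin{lem}\label{lem:structure}
The limiting kernels have the form \eqref{eq:kernels}, and $\lambda_0\Id_D+C_\Theta$ is positive definite.
\end{lem}

\begin{proof}
We use the recursions of \cite[Appendix E]{JGGH}. Entries between different channels vanish. Within a channel, $\Sigma^{(1,pp')}=\Theta^{(1,pp')}=\beta^2+(1-\beta^2)\delta_{pp'}\rho$, and
\begin{align*}
\Sigma^{(\ell+1,pp')}&=\beta^2+\frac1{\sqrt{|P(p)||P(p')|}}\sum_{q,q'}\big(\phi(\Sigma^{(\ell,qq')})-\beta^2\big),\\
\Theta^{(\ell+1,pp')}&=\Sigma^{(\ell+1,pp')}+\frac1{\sqrt{|P(p)||P(p')|}}\sum_{q,q'}\phi'(\Sigma^{(\ell,qq')})\,\Theta^{(\ell,qq')}.
\end{align*}
The sums run over the parents for which $q\to p$ and $q'\to p'$ carry the same weights. If $p=p'$, these are the pairs $q=q'\in P(p)$, and we recover \eqref{eq:rec}. If $p\ne p'$, only pairs $q\ne q'$ occur, so by induction the entries do not depend on $\rho$. This proves \eqref{eq:kernels}.

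These recursions do not involve $n_0$. We may therefore average the positive semidefinite kernel $\Theta$ over all pairs from $m$ orthogonal inputs, in dimension $m$, and let $m\to\infty$. This gives $\Theta^{(L)}(0)\Id_D+C_\Theta\succeq0$. Finally $\lambda_0>\Theta^{(L)}(0)$, since the odd moments of $\rho$ vanish and the even Taylor coefficients of $\Theta^{(L)}$ are positive.
\end{proof}

Let $K$ be the integral operator with kernel $\Theta^{(L)}(\rho)$, acting on functions $\Sph\to\R^D$ of mean zero. Let $(e_j)_{j\ge1}$ be the orthonormal basis of this space formed by products of a spherical harmonic and a coordinate vector, ordered by degree. The degree of $e_j$ is of order $j^{1/d}$. By the two lemmas,
\begin{equation}\label{eq:basis}
Ke_j=\theta_je_j,\qquad g_0=\sum_j\sqrt{s_j}\,\xi_je_j,\qquad \theta_j\asymp j^{-1-1/d},\qquad s_j\asymp j^{-1-3/d},
\end{equation}
where the $\xi_j$ are independent standard Gaussians and $\sum_j\theta_j=D\tau_\infty$.

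For $f=\sum f_je_j$ and $a\in\R$, put $\|f\|_a^2=\sum j^{2a/d}f_j^2$. The norm $\|f\|_1$ is equivalent to the $L^2$ norm of the spherical gradient of $f$. By \eqref{eq:basis}, $\|g_0\|_1$ has finite moments of all orders. By \eqref{eq:incr} and Kolmogorov's criterion, we may take $G_0$ continuous.

\section{Curvature of the Loss}

Translating $G$ and $\nu$ together does not change $g$, so from now on we assume that $\nu$ has mean zero. Write
\[
F_\eps(G)=\tfrac12\|G\|^2+\tfrac12\int|y|^2d\nu-\Psi(G),\qquad \Psi(G)=\max_\pi\Big\{\int G(z)\cdot y\,d\pi-\eps\KL(\pi\,|\,\mu\otimes\nu)\Big\}.
\]
Let $G$ be continuous. It is classical (see \cite{CL}) that the maximizer $\pi_G$ is unique, and that it is the only coupling with a density of the form
\begin{equation}\label{eq:density}
e(z,y)=\exp\big((G(z)\cdot y-a(z)-b(y))/\eps\big)
\end{equation}
with respect to $\mu\otimes\nu$. The functions $a$ and $b$ can be taken continuous. Define
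\[
Y_G(z)=\E_{\pi_G}[y\,|\,z],\qquad v(G)=Y_G-G,\qquad \mathcal C(G)=\int|G(z)-y|^2d\pi_G,\qquad \Lambda=1+R^2/\eps .
\]
Then $|Y_G|\le R$ and $\mathcal C(G)=\|v(G)\|^2+\int|y-Y_G|^2d\pi_G$. Comparing with the independent coupling gives
\begin{equation}\label{eq:basic}
\max\big\{W_2^2(G_\#\mu,\nu),\ \|v(G)\|^2\big\}\le\mathcal C(G)\le2F_\eps(G)\le\|G\|^2+R^2 .
\end{equation}

\begin{lem}\label{lem:smooth}
The maps $\Psi$ and $G\mapsto Y_G$ are smooth on $C(\Sph;\R^D)$, jointly in $(\eps,G)$. We have $\nabla F_\eps=-v$ and
\begin{equation}\label{eq:hess}
\Psi''(G)[f,f]=\frac1\eps\inf_{a,b}\int\big(f(z)\cdot y-a(z)-b(y)\big)^2d\pi_G\ \in\ \Big[0,\frac{R^2}\eps\|f\|^2\Big].
\end{equation}
The map $v$ is $\Lambda$-Lipschitz for the $L^2$ norm. For each $G$, there is a smooth $\Lambda$-Lipschitz map $\psi:\R^D\to\R^D$ with $v(G)=\psi\circ G$.
\end{lem}

\begin{proof}
We apply the implicit function theorem as in \cite{CL}. The pair $(\int e\,d\nu-1,\int e\,d\mu-1)$ depends smoothly on $(\eps,G,a,b)$, and takes values in the pairs of continuous functions with equal means. At a solution, its derivative in $(a,b)$ is
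\[
(\dot a,\dot b)\mapsto-\eps^{-1}\big(\dot a+\E[\dot b\,|\,z],\ \dot b+\E[\dot a\,|\,y]\big).
\]
This is a compact perturbation of a multiple of the identity. On its kernel, $\dot a+\dot b$ is orthogonal to itself in $L^2(\pi_G)$, so the kernel consists of the constant pairs $(c,-c)$. By the Fredholm alternative, it is an isomorphism from the quotient by these constants onto the pairs with equal means. Smoothness follows.

The gradient of $\Psi$ is $Y_G$. The derivative of $e$ in a direction $f$ is $e\,(f\cdot y-\dot a-\dot b)/\eps$. As the marginals are fixed, $f\cdot y-\dot a-\dot b$ is orthogonal in $L^2(\pi_G)$ to all sums of a function of $z$ and a function of $y$. This gives \eqref{eq:hess}, and with it the Lipschitz bound in $L^2$.

Finally, let $\psi(x)+x$ be the mean of the probability measure proportional to $\exp((x\cdot y-b(y))/\eps)\,d\nu(y)$. Its derivative is the covariance of that measure divided by $\eps$, and so has norm at most $R^2/\eps$.
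\end{proof}

The key quantity is the trace
\[
H(G)=\sum_j\theta_j\,\Psi''(G)[e_j,e_j]\ \ge0 .
\]
The divergence of the vector field $Kv$ is $H-D\tau_\infty$. The next proposition shows that it is positive when the gradient is small and the cost is large.

\begin{prop}\label{prop:curv}
For every continuous $G$ and every $\lambda>0$, writing $v=v(G)$,
\begin{align}
\mathcal C(G)&\le2\|v\|^2+\frac{\eps H(G)+30R^2N_\eps\lambda}{\tau(\lambda)},\label{eq:curv}\\
\eps\KL(\pi_G\,|\,\mu\otimes\nu)&\le\eps\log(3N_\eps)+\Lambda(R+\|v\|)\|v\|.\label{eq:kl}
\end{align}
\end{prop}

\begin{proof}
Let $Z=\{z:|G(z)|\le2R\}$. Outside $Z$ we have $|v|>R$, so $R^2\mu(Z^c)\le\|v\|^2$. The conditional variance of $y$ is at most $R^2$. Hence, with $\pi_0$ the restriction of $\pi_G$ to $Z\times\R^D$,
\begin{equation}\label{eq:V}
V:=\int|y-Y_G|^2d\pi_0\ \ge\ \mathcal C(G)-2\|v\|^2 .
\end{equation}
If $\mu(Z)=0$, this proves \eqref{eq:curv}. Otherwise, let $\mu_0,\nu_0$ be the marginals of $\pi_0$, and let $e_0$ be its density with respect to $\mu_0\otimes\nu_0$. This density is bounded and again has the form \eqref{eq:density}. The conditional expectation $E:b\mapsto\E[b\,|\,z]$ is a contraction from $L^2(\nu_0)$ to $L^2(\mu_0)$, with kernel $e_0$. Set $P=E^*E$ and
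\[
\chi=\tr P=\iint e_0^2\,d\mu_0\,d\nu_0<\infty .
\]

\emph{Step 1: $\chi\le3N_\eps$.} Covering bounds for this quantity appear in \cite{Stromme}. We combine them with Minty's variable $G(z)+y$, which is used for entropic costs in \cite{CPT}. Partition $Z\times\supp\nu$ into at most $N_\eps$ cells, such that any two pairs in the same cell satisfy
\[
(G(z)-G(z'))\cdot(y-y')\le\eps .
\]
One way is to group the values of $y$ into sets of diameter $\eps/(4R)$. The other is to cover the ball of radius $3R$, which contains $G(z)+y$, by $(1+6R/\sqrt\eps)^D$ or fewer balls of radius $\sqrt\eps$, and to use $x\cdot x'\le|x+x'|^2/4$.

By \eqref{eq:density}, two pairs in the same cell satisfy $e_0(z,y)e_0(z',y')\le3e_0(z,y')e_0(z',y)$. Let $\chi_A$ be the integral of $e_0^2$ over a cell $A$. Then
\[
\sum_A\chi_A^2\le3\int e_0(z,y)e_0(z',y')e_0(z,y')e_0(z',y)\,d\mu_0^{\otimes2}d\nu_0^{\otimes2}=3\tr P^2\le3\chi .
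\]
By Cauchy--Schwarz, $\chi^2\le N_\eps\sum_A\chi_A^2\le3N_\eps\chi$.

\emph{Step 2: the response of the critic has small trace.} Define two operators with values in $L^2(\pi_0)$:
\[
Mf=f(z)\cdot(y-Y_G(z)),\qquad Ub=b(y)-\E[b\,|\,z].
\]
They satisfy $\|M\|\le R$ and $U^*U=\Id-P$. The operator $M^*U$ has kernel $(y-Y_G(z))e_0(z,y)$ on $Z\times\supp\nu$, so $\|M^*U\|_{\rm HS}^2\le4R^2\chi$.

Let $\Pi$ be the orthogonal projection onto the closure of the range of $U$. Let $(b_i)$ be an orthonormal eigenbasis of $P$, with eigenvalues $p_i\in[0,1]$. The vectors $Ub_i/\sqrt{1-p_i}$ with $p_i<1$ form an orthonormal basis of the range of $\Pi$. Therefore
\[
\|\Pi M\|_{\rm HS}^2=\sum_{p_i<1}\frac{\|M^*Ub_i\|^2}{1-p_i}.
\]
At most $2\chi$ terms have $p_i>1/2$, and each of them is at most $R^2$. The other terms sum to at most $2\|M^*U\|^2_{\rm HS}$. Thus $\|\Pi M\|_{\rm HS}^2\le10R^2\chi\le30R^2N_\eps$.

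\emph{Step 3: conclusion.} Restrict the integral in \eqref{eq:hess} to $z\in Z$, and minimize first over $a$ and then over $b$. This gives
\[
\eps\Psi''(G)[f,f]\ge\|Mf\|^2-\|\Pi Mf\|^2\ge0 .
\]
By the addition theorem, the sum of $e_j(z)e_j(z)^T$ over the $e_j$ of degree $k$ equals $m_k\Id_D$. The corresponding sum of $\|Me_j\|^2$ is therefore $m_kV$. Hence
\[
\eps H(G)\ge\sum_j\min(\theta_j,\lambda)\big(\|Me_j\|^2-\|\Pi Me_j\|^2\big)\ge\tau(\lambda)V-30R^2N_\eps\lambda .
\]
With \eqref{eq:V}, this proves \eqref{eq:curv}.

For \eqref{eq:kl}, apply Step 1 to the generator $Y_G$, for which $Z=\Sph$. Jensen's inequality gives $\KL(\pi_{Y_G}\,|\,\mu\otimes\nu)\le\log(3N_\eps)$. The function $G\mapsto\eps\KL(\pi_G\,|\,\mu\otimes\nu)=\langle G,Y_G\rangle-\Psi(G)$ has derivative $\Psi''(G)[G,\cdot\,]$, of norm at most $\Lambda\|G\|$. We conclude by integrating it along the segment from $Y_G$ to $G$, whose points have norm at most $R+\|v\|$.
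\end{proof}

\section{Global Convergence}

By Lemma \ref{lem:smooth}, the right side of \eqref{eq:flow} is globally Lipschitz on $C(\Sph;\R^D)$, locally uniformly in time. The flow is therefore defined for all times. Adding a constant to $G$ does not change $\pi_G$, and $Y_G$ has mean zero. Writing $G_t=\bar G_t+g_t$ with $\bar G_t=\int G_t\,d\mu$, the flow splits as
\begin{equation}\label{eq:split}
\partial_t\bar G_t=-(\lambda_0\Id_D+C_\Theta)\bar G_t,\qquad \partial_tg_t=Kv_t ,
\end{equation}
where $v_t=v(g_t)$ is computed with $\eps=\eps_t$. By Lemma \ref{lem:structure}, $\bar G_t\to0$. Moreover
\[
W_2^2(\nu_t,\nu)=|\bar G_t|^2+W_2^2((g_t)_\#\mu,\nu),
\]
so it remains to study $g_t$.

\subsection{Gaussian measure and volume}

Let $\xi$ be a standard Gaussian vector in $\R^J$. The Gaussian width of a nonempty bounded set $U\subset\R^J$ is $w(U)=\E\sup_{u\in U}\xi\cdot u$. It is invariant under translations of $U$. We use the inequality of McMullen and Vitale \cite{Vitale}:
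\begin{equation}\label{eq:vitale}
\E\exp\Big(\sup_{u\in U}\big(\xi\cdot u-\tfrac12|u|^2\big)\Big)\le\exp w(U).
\end{equation}
Combining \eqref{eq:vitale} with a covering, as we do below, follows \cite{Mourtada}.

\begin{lem}\label{lem:volume}
Let $\Phi$ be a $C^1$ diffeomorphism of $\R^J$, and let $U_1,\dots,U_m$ be nonempty bounded sets. Suppose that $\det\Phi'(x)\ge e^\Delta$ and $\Phi(x)-x\in\bigcup_iU_i$ for all $x$ in a Borel set $A$. Then
\[
\PP(\xi\in A)\le m\exp\big(\max_iw(U_i)-\Delta\big).
\]
\end{lem}

\begin{proof}
Let $\gamma$ be the density of $\xi$. By a change of variables,
\[
e^\Delta\,\PP(\xi\in A)\le\int_{\Phi(A)}\gamma(\Phi^{-1}(y))\,dy\le\sum_i\int\sup_{u\in U_i}\gamma(y-u)\,dy .
\]
Each integral on the right is the left side of \eqref{eq:vitale}.
\end{proof}

\begin{lem}\label{lem:ellipsoid}
Let $q\ge1$. An ellipsoid in a Hilbert space with semi-axes $a_i\le Ai^{-1/q}$ can be covered by at most $\exp(3(A/x)^q)$ balls of radius $2x$.
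\end{lem}

\begin{proof}
Discarding the axes with $a_i\le x$ moves each point by at most $x$. By comparing volumes, the remaining ellipsoid has an $x$-net with at most $\prod_{a_i>x}(3a_i/x)$ points. With $m=(A/x)^q$, the logarithm of this product is at most $\sum_{i\le m}\log(3m/i)\le3m$.
\end{proof}

\subsection{A finite-time estimate}

In this subsection, constants may depend on the architecture, on $R$ and on the schedule. They do not depend on $t$ or on the truncation level $J$ introduced in the proof.

\begin{prop}\label{prop:core}
Consider a slow schedule, and put $\eta=(\log t)^{-1/(6n_0)}$. Let $b_t$ and $\bar b_t$ be the suprema, over $s\in[t^{1/3},t]$, of $B(\eps_s)$ and of $B(\eps_s)+2\eps_s\log(3N_{\eps_s})$ respectively. For all large $t$, with probability at least $1-C\eta$,
\[
\min_{s\in[t^{1/3},t]}W_2^2((g_s)_\#\mu,\nu)\le(1+C\eta)b_t+C\eta,\qquad 2F_{\eps_t}(g_t)\le(1+C\eta)\bar b_t+C\eta .
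\]
\end{prop}

\begin{proof}
Let $K_J$ be $K$ composed with the projection onto the span of $e_1,\dots,e_J$. By Gr\"onwall's lemma, the solution of $\partial_sg_s=K_Jv_s$ started from $g_0$ converges to the true solution as $J\to\infty$, in $L^2$ and uniformly on $[0,t]$. The two conclusions are closed conditions for this convergence. It is thus enough to prove them for the truncated flow, for every $J$ with $\sum_{j>J}\theta_j\le t^{-2}$.

From now on $g_s$ denotes the truncated flow. Set $u_s=g_s-g_0$ and $Q=\eta^{-1/5}$. Since the schedule is slow, $\Lambda\le CQ$ on $[0,t]$.

\emph{Step 1: a time at which the path is short.} Put $\|f\|_K^2=\sum_jf_j^2/\theta_j$, so that $\|f\|_K\asymp\|f\|_{n_0/2}$. The loss is nondecreasing in $\eps$, and therefore
\[
\frac d{ds}F_{\eps_s}(g_s)\le-\langle v_s,K_Jv_s\rangle=-\|\dot u_s\|_K^2 .
\]
Let $\ell(T)=\int_0^T\|\dot u_s\|_K\,ds$. Hardy's inequality and \eqref{eq:basic} give
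\[
\E\int_0^\infty\frac{\ell(T)^2}{T^2}\,dT\le4\,\E\int_0^\infty\|\dot u_s\|_K^2\,ds\le C .
\]
Hence there is a deterministic $T\in[\sqrt t,t]$ with $\E\,\ell(T)^2\le CT/\log t=C\eta^{6n_0}T$. By Markov's inequality, the event
\[
\Omega=\big\{\|g_0\|_1\le Q,\ \ \ell(T)\le\eta^{2n_0}\sqrt T\big\}
\]
has probability at least $1-C\eta$. On $\Omega$, the decrease of the loss and \eqref{eq:basic} give, for all $s$,
\begin{equation}\label{eq:apriori}
\|v_s\|+\|u_s\|\le CQ,\qquad \int_0^T\|\dot u_s\|_K^2\,ds\le CQ^2 .
\end{equation}

\emph{Step 2: the gradient is small on average.} We work on $\Omega$, with $s\le T$. By H\"older's inequality,
\[
\|u_s\|_1\le\|u_s\|^{1-2/n_0}\|u_s\|_{n_0/2}^{2/n_0}\le CQ\,\eta^4T^{1/n_0}.
\]
For large $t$ we have $\eta^4T^{1/n_0}\ge1$, so the same bound holds for $\|g_s\|_1$. The function $v_s$ has mean zero and is a $\Lambda$-Lipschitz function of $g_s$. The chain rule gives
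\begin{equation}\label{eq:H1}
\|v_s\|_1\le CQ^2\eta^4T^{1/n_0}.
\end{equation}
Next, $\|v_s\|_{-n_0/2}\le C\langle v_s,Kv_s\rangle^{1/2}\le C(\|\dot u_s\|_K+Q/t)$. The average of this quantity over $[0,T]$ is at most $C\eta^{2n_0}/\sqrt T$. H\"older's inequality gives $\|v_s\|^{1+n_0/2}\le\|v_s\|_1^{n_0/2}\|v_s\|_{-n_0/2}$, and the powers of $T$ cancel:
\[
\frac1T\int_0^T\|v_s\|^{1+n_0/2}ds\le CQ^{n_0}\eta^{4n_0}=C\eta^{19n_0/5}.
\]
Since $n_0\ge3$, Jensen's inequality yields, for large $t$,
\begin{equation}\label{eq:first}
\frac1T\int_0^T\|v_s\|^2ds\le C\eta^9\le\eta^5 .
\end{equation}

\emph{Step 3: there are few possible trajectories.} Let $X(y)=u_{Ty}$ for $y\in[0,1]$, and let $\alpha_j=\min(T\theta_j,\sqrt{T\theta_j})$. The two bounds in \eqref{eq:apriori} give
\[
\int_0^1\sum_j\frac{X_j'(y)^2}{\alpha_j^2}\,dy\le\int_0^1\sum_j\Big(\frac{X_j'(y)^2}{(T\theta_j)^2}+\frac{X_j'(y)^2}{T\theta_j}\Big)dy\le CQ^2 .
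\]
Expand $X$ in the orthonormal basis $\sqrt2\sin((i-\frac12)\pi y)\,e_j$, $i,j\ge1$. As $X(0)=0$, it lies in the ellipsoid with semi-axes $CQ\alpha_j/i$. Splitting the sum at $j=T^{d/n_0}$, and using $d\ge2$, we find $\sum_j\alpha_j\le CT^{d/n_0}$. So, for every $a>0$, at most $CQT^{d/n_0}/a$ semi-axes exceed $a$. The $i$-th largest one is then at most $CQT^{d/n_0}/i$.

On $\Omega$, the initial point $g_0$ lies in the ellipsoid with semi-axes $Qj^{-1/d}$. Apply Lemma \ref{lem:ellipsoid} to both ellipsoids, with $x=\eta^{-4/3}T^{-1/n_0}$. This divides $\Omega$ into $m$ classes, where
\begin{equation}\label{eq:count}
\log m\le CQ\eta^{4/3}T+CQ^dT^{d/n_0}\le C\eta^{17/15}T .
\end{equation}
Two trajectories $g,\tilde g$ in the same class satisfy $\frac1T\int_0^T\|g_s-\tilde g_s\|\,ds\le8x$. Let $f$ be the difference between their average velocities $\bar v=\frac1T\int_0^Tv_s\,ds$. Since $v$ is $\Lambda$-Lipschitz, and by \eqref{eq:H1},
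\begin{equation}\label{eq:ab}
\|f\|\le a:=CQ\eta^{-4/3}T^{-1/n_0},\qquad \|f\|_1\le b:=CQ^2\eta^4T^{1/n_0}.
\end{equation}

\emph{Step 4: volume does not grow.} Condition on $(\xi_j)_{j>J}$. In the coordinates $(\langle g,e_j\rangle/\sqrt{s_j})_{j\le J}$, the initial point is a standard Gaussian vector. The flow from time $0$ to time $T$ is a $C^1$ diffeomorphism $\Phi$ of $\R^J$. Liouville's formula, \eqref{eq:hess} and the choice of $J$ give
\begin{equation}\label{eq:liouville}
\log\det\Phi'=\int_0^T\sum_{j\le J}\theta_j\big(\Psi''(g_s)[e_j,e_j]-1\big)ds\ge\int_0^T\big(H(g_s)-D\tau_\infty-\eta\big)ds ,
\end{equation}
where $\Psi$ and $H$ are computed with $\eps=\eps_s$.

The displacement $\Phi(\xi)-\xi$ has coordinates $T\theta_j\bar v_j/\sqrt{s_j}$. Let $U_i$ be the set of displacements that arise from the $i$-th class. By \eqref{eq:basis}, $\theta_j^2/s_j\asymp j^{-1+1/d}$. Translate $U_i$ so that it contains $0$. For any $I\ge1$, use the first bound of \eqref{eq:ab} for $j\le I$ and the second for $j>I$. Cauchy--Schwarz gives
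\[
\frac{w(U_i)}T\le Ca\Big(\sum_{j\le I}j^{-1+1/d}\Big)^{1/2}+Cb\Big(\sum_{j>I}j^{-1-1/d}\Big)^{1/2}\le C\big(aI^{1/(2d)}+bI^{-1/(2d)}\big).
\]
For large $t$ we have $b\ge a$, and we choose $I=(b/a)^d$. The powers of $T$ cancel again:
\[
w(U_i)\le CT\sqrt{ab}\le CQ^{3/2}\eta^{4/3}T=C\eta^{31/30}T .
\]
By \eqref{eq:count} and Lemma \ref{lem:volume},
\[
\PP\big(\Omega\cap\{\log\det\Phi'\ge\eta T\}\big)\le\exp\big(C\eta^{31/30}T-\eta T\big)\le\eta
\]
for large $t$. In view of \eqref{eq:liouville}, outside an event of probability $C\eta$ we have both \eqref{eq:first} and
\begin{equation}\label{eq:second}
\frac1T\int_0^TH(g_s)\,ds\le D\tau_\infty+2\eta .
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:first} and \eqref{eq:second}, the nonnegative function $H(g_s)+\eta^{-4}\|v_s\|^2$ has average at most $D\tau_\infty+3\eta$ on $[0,T]$. So there is a time $s\in[\eta T,T]\subset[t^{1/3},t]$ at which
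\[
H(g_s)\le(1+C\eta)D\tau_\infty,\qquad \|v_s\|\le C\eta^2 .
\]
At this time, \eqref{eq:curv} gives $\mathcal C(g_s)\le(1+C\eta)B(\eps_s)+C\eta$. By \eqref{eq:basic}, this proves the first claim. Since $\Lambda\|v_s\|\le C\eta$, adding twice \eqref{eq:kl} gives $2F_{\eps_s}(g_s)\le(1+C\eta)\bar b_t+C\eta$. The second claim follows because the loss is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:global}]
The events of Proposition \ref{prop:core} have probabilities tending to one. Almost surely, they therefore occur for infinitely many integers $t$. For constant $\eps$, this gives the bound on the lower limit. For any slow schedule, $F_{\eps_t}(g_t)$ is nonincreasing, so \eqref{eq:basic} gives
\[
\limsup_{t\to\infty}W_2^2(\nu_t,\nu)\le\lim_{t\to\infty}2F_{\eps_t}(g_t)\le\limsup_{t\to\infty}\bar b_t\qquad\text{almost surely.}
\]
For constant $\eps$, this is the bound on the upper limit.

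By Lemma \ref{lem:eig}, summing over the degrees $k\ge\lambda^{-1/(d+1)}$ gives $\tau(\lambda)\ge c\lambda^{1/(d+1)}$ for $\lambda\le1$. The choice $\lambda=\eps/N_\eps$ then yields $B(\eps)\le C(\eps^dN_\eps)^{1/(d+1)}$. This completes the proof of Theorem \ref{thm:main}. Under the assumptions of Theorem \ref{thm:global}, both $B(\eps)$ and $\eps\log(3N_\eps)$ tend to $0$ with $\eps$, so $\bar b_t\to0$.
\end{proof}

\section{Order and Chaos}

We now prove Theorem \ref{thm:depth}. In this section, constants do not depend on $L$.

\subsection{Order}

\emph{Upper bounds on the kernels.} By \eqref{eq:phi} and \eqref{eq:incr},
\begin{equation}\label{eq:dphi}
0\le r-\phi'(\Sigma^{(\ell)})\le C\sqrt{1-\Sigma^{(\ell)}}\le Cr^{\ell/2}.
\end{equation}
Also $|\Theta^{(\ell)}|\le\Theta^{(\ell)}(1)\le1/(1-r)$. By \eqref{eq:rec}, the difference $\Delta_\ell=\Theta^{(\ell)}(1)-\Theta^{(\ell)}(\rho)$ satisfies $0\le\Delta_{\ell+1}\le r\Delta_\ell+Cr^{\ell/2}$. Thus $\Delta_L\le Cr^{L/2}$. On functions of mean zero, $K$ acts through the kernel $-\Delta_L$, and $\tau_\infty$ is the mean of $\Delta_L$. Hence
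\begin{equation}\label{eq:Ksup}
\|Kf\|_\infty\le Cr^{L/2}\|f\|,\qquad \lambda_*\le\tau_\infty\le Cr^{L/2}.
\end{equation}
Dudley's bound and \eqref{eq:incr} also give $\E\|g_0\|_\infty\le Cr^{L/2}$.

\emph{Lower bounds on the kernels.} The numbers $\phi'(\Sigma^{(\ell)}(0))$ are positive. By \eqref{eq:dphi}, their product over $2\le\ell<L$ is at least $cr^L$. For $k\ge1$, the coefficient of $\rho^k$ in $\Sigma^{(L)}$ is at least this product times the coefficient of $\rho^k$ in $\Sigma^{(2)}$. Therefore $\lambda_k(\Sigma^{(L)})\ge c_kr^L$ with $c_k>0$. Since $\phi''(x)$ is a positive multiple of $(1-x^2)^{-1/2}$, we also obtain
\[
(\Theta^{(L)})'(0)\ge\phi''\big(\Sigma^{(L-1)}(0)\big)\,(\Sigma^{(L-1)})'(0)\,\Theta^{(L-1)}(0)\ge c\,r^{-L/2}\,r^L\,\beta^2 .
\]
Thus $\lambda_1\ge cr^{L/2}$, and $\omega_L\asymp\lambda_*\asymp r^{L/2}$. As $m_k\lambda_k\le\tau_\infty\le C\lambda_*$ and $m_k\to\infty$, the degree at which $\lambda_*$ is attained is bounded in $L$.

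\emph{Linearization.} At $g=0$ the optimal coupling is $\mu\otimes\nu$. For $f$ of mean zero, \eqref{eq:hess} gives $\Psi''(0)[f,f]=\langle f,Sf\rangle/\eps$. Put $A=S/\eps-\Id_D$. By Lemma \ref{lem:smooth}, for $g$ of mean zero in a fixed neighborhood of $0$,
\[
\|v(g)-Ag\|_\infty\le C\|g\|_\infty^2 .
\]
The operator $KA$ is self-adjoint, and its largest eigenvalue is $\omega_L$. Let $e_*$ be a corresponding unit eigenfunction that is the product of a spherical harmonic and a vector. By the lower bounds above, $\langle g_0,e_*\rangle$ is a centered Gaussian of variance at least $cr^L$. Given $\alpha$, there is thus $\kappa\in(0,1)$ such that, with probability at least $1-\alpha$,
\[
|\langle g_0,e_*\rangle|\ge\kappa r^{L/2},\qquad \|g_0\|_\infty\le r^{L/2}/\kappa .
\]
We work on this event. The identity $e^{tKA}f=f+KA\int_0^te^{sKA}f\,ds$ and \eqref{eq:Ksup} give $\|e^{tKA}f\|_\infty\le C_1e^{\omega_Lt}\|f\|_\infty$ for some $C_1\ge1$.

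\emph{Escape.} Let $x(t)=r^{L/2}e^{\omega_Lt}$, and consider the times at which $x(t)\le c_0\kappa^3$, for a small constant $c_0$. Suppose that $\|g_s\|_\infty\le2C_1x(s)/\kappa$ on $[0,t]$. Duhamel's formula and \eqref{eq:Ksup} give
\[
\|g_t-e^{tKA}g_0\|_\infty\le C\int_0^te^{\omega_L(t-s)}\,\omega_L\,\frac{x(s)^2}{\kappa^2}\,ds\le\frac{Cx(t)^2}{\kappa^2}\le\frac{\kappa x(t)}2 .
\]
This strictly improves the assumed bound. By continuity, that bound holds at all the times considered. Since $\|e^{tKA}g_0\|\ge\kappa x(t)$, we obtain
\[
\frac\kappa2\,x(t)\le\|g_t\|\le\frac{2C_1}\kappa\,x(t)\qquad\text{as long as }x(t)\le c_0\kappa^3 .
\]
Take $\delta=c_0\kappa^4/2$. For large $L$, the spread starts below $\delta$ and reaches $\delta$ within this range of times. Then $x(T_L)\asymp1$, which is the claimed estimate on $T_L$. \qed

\subsection{Chaos}

Since $\phi'(1)=r>1$, there is $x_*\in[\beta^2,1)$ with $\phi(x_*)\le x_*$. By induction, $\Sigma^{(\ell)}(0)\le x_*$ for all $\ell$. By convexity,
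\begin{equation}\label{eq:chord}
0\le\Sigma^{(\ell)}(\rho)\le x_*+(1-x_*)\rho\qquad\text{for }\rho\in[0,1].
\end{equation}
As $|\Sigma^{(L)}(\rho)|\le\Sigma^{(L)}(|\rho|)$, it follows that
\[
\E\|g_0\|^2=D\big(1-\lambda_0(\Sigma^{(L)})\big)\ge D(1-x_*)(1-\E|\rho|)\ge cD .
\]

Unrolling \eqref{eq:rec} gives $\Theta^{(L)}=\sum_{\ell=1}^L\Sigma^{(\ell)}\cdot(\phi^{\circ(L-\ell)})'(\Sigma^{(\ell)})$. Each $(\phi^{\circ m})'$ is nonnegative and nondecreasing on $[0,1]$. By \eqref{eq:chord},
\[
\int_0^1\Theta^{(L)}(\rho)\,d\rho\le\sum_{m=0}^{L-1}\int_0^1(\phi^{\circ m})'\big(x_*+(1-x_*)\rho\big)\,d\rho\le\frac L{1-x_*}.
\]
Since $d\ge2$, the law of $\rho$ has a bounded density. Also $|\Theta^{(L)}(\rho)|\le\Theta^{(L)}(|\rho|)$. Every eigenvalue therefore satisfies $\lambda_k\le\E|\Theta^{(L)}(\rho)|\le CL$. On the other hand,
\[
\tau_\infty=\Theta^{(L)}(1)-\lambda_0\ge r^{L-1}-CL .
\]
Choose $\lambda=\lambda_*$ in the definition of $B(\eps)$, so that $\tau(\lambda)=\tau_\infty$. For $L\ge L_0$,
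\[
B(\eps)\le\eps D+30R^2N_\eps\frac{\lambda_*}{\tau_\infty}\le\eps D+CR^2N_\eps Lr^{-L}.
\]
Theorem \ref{thm:main} completes the proof. \qed

\end{document}
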